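# How Robust Can a Graph Neural Network Be? Matching Bounds for Node Feature Attacks on Contextual Block Model Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness bounds for Graph Neural Networks (GNNs) usually concern one architecture. We ask how robust *any* node classifier, of any depth, can be when every feature entry may be moved by $\epsilon$. We work with two classes and Gaussian features on a Galton–Watson tree whose offspring law has mean $d$ and an exponential moment. Neighboring labels have correlation $\theta$, with $d\theta^2>1$. This includes the local limit of the sparse contextual stochastic block model above the Kesten–Stigum threshold.

We prove that a soft-thresholded linear graph filter has optimal worst-case accuracy up to an error $O(Q^3)$, where $Q^2$ is the expected signal energy of the entries whose signal exceeds $\epsilon$. The constant depends on neither the depth nor the feature dimension. For scalar features of strength $\mu>2\epsilon$, we determine the optimal advantage over guessing up to constant factors. On regular and Poisson trees, as $\mu\to0$, the critical budget is $\mu^{\log d/\log(d\theta^2)}$. Far below it the clean Bayes accuracy is attainable, and far above it every classifier falls to chance. In the same limit, uniformly random perturbations of any size cost nothing.

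## 1 Introduction

GNNs classify a node by aggregating the features around it. Aggregation removes independent noise, but a small coordinated shift of all features passes through it. Abbahaddou et al. (2024) bound the sensitivity of Graph Convolutional Networks (GCNs) to feature attacks by a product of weight norms and a sum of normalized walks. They use this bound to motivate orthonormal weights, and they estimate an *expected* robustness by sampling perturbations uniformly.

Such a bound does not say how much room is left for better defenses. A deeper network, a nonlinear aggregator or an attack detector might tolerate far larger budgets. There is reason to expect so. Above the Kesten–Stigum threshold, arbitrarily distant nodes carry information about the target. Moreover, when only the leaves of a tree are observed and the signal-to-noise ratio is high, belief propagation withstands certain adversaries at every depth (Hopkins & Li, 2024).

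We answer the question in the standard sparse model of node classification, where every node carries features. A feature of strength $\mu$ at distance $j$ has mean $\pm\mu\theta^j$ given the target's label, so an attacker can cancel this mean once $\mu\theta^j\le\epsilon$. Cancelling means leaves higher-order statistics, which a deep classifier could pool over exponentially many nodes. Our main step is to remove this information too, at all levels at once, without exceeding the budget in any entry.

Under the assumptions of Section 3, our main contributions are:

**(i)** An upper bound on the worst-case accuracy of all classifiers, uniform in depth and feature dimension.

**(ii)** A linear graph filter that matches this bound up to a cubic error term.

**(iii)** For scalar features with $\epsilon<\mu/2$, the optimal advantage up to constants. It is attained by a linear GCN with unit weights whose messages flow toward the target.

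**(iv)** For weak scalar features on regular and Poisson trees, the critical budget, and a separation between expected and worst-case robustness that holds for every architecture.

## 2 Related Work

*Bounds and certificates for given models.* Zügner & Günnemann (2019) certify GCNs against feature perturbations. Abbahaddou et al. (2024) give norm-based bounds, and Mafi et al. (2026) describe the worst feature attack on a linearized GCN. These results do not limit what other classifiers can achieve.

*Optimal classification without an attacker.* The contextual stochastic block model (CSBM) was studied by Deshpande et al. (2018). Baranwal et al. (2023) and Baranwal (2026) analyze message passing and the value of depth on its sparse local limit. On trees, distant labels are informative exactly when $d\theta^2>1$ (see Evans et al., 2000). Independent noise on these labels does not change the limiting accuracy (Mossel et al., 2016; Yu & Polyanskiy, 2024).

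*Optimal classification with an attacker.* For two isotropic Gaussians, the optimal $\ell_\infty$-robust classifier soft-thresholds the mean (Bhagoji et al., 2019; Dobriban et al., 2023). This is our problem on a single node. The closest result on trees is by Hopkins & Li (2024), who observe labels at the leaves only. They show that flipping an exponentially small fraction of freely chosen leaves can hide the root. They also show that belief propagation resists adversarial flips at random locations when $d\theta^2$ is at least of order $\log d$. Hopkins et al. (2026) study community detection under edge corruptions. In our problem all levels are observed, and no observation may move by more than $\epsilon$, so couplings that flip labels are not admissible.

*Techniques.* We reveal Gaussian observations in continuous time, as in stochastic localization (Eldan, 2013). Nam et al. (2022) used this representation for the Ising model on trees, below the Kesten–Stigum threshold. We also use a classical correlation bound (Berger et al., 2005), a comparison in the spirit of Gaussian composition in differential privacy (Dong et al., 2022), and a recursion familiar from parking on trees (Goldschmidt & Przykucki, 2019). The new ingredient is a schedule that reveals labels a controlled distance behind the features. It keeps the coupling contractive above the threshold.

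## 3 Expected and Worst-Case Adversarial Robustness

**The model.** Let $T$ be a Galton–Watson tree whose offspring law has mean $d$ and a finite exponential moment. Its root $o$ is the node to be classified, and $|v|$ is the depth of $v$. The label $\sigma_o\in\{\pm1\}$ is uniform. Each child independently copies its parent's label with probability $(1+\theta)/2$ and takes the opposite label otherwise. Every node has $K$ features

$$X_{v,i}=\mu_i\sigma_v+Z_{v,i},$$

where $\mu_i\ge0$ and the $Z_{v,i}$ are independent standard Gaussians. Throughout, we assume

$$0<\theta<1,\qquad \lambda:=d\theta^2>1.$$

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\theta$ and the offspring law.

A *classifier* is a measurable function $f$, with values in $\{\pm1\}$, of the tree and its features up to some finite depth $L$. It may use internal randomness, which the attacker sees. With Poisson offspring, the model is the local limit of the sparse CSBM (Mossel et al., 2015; Baranwal, 2026). It therefore describes message passing GNNs of any fixed depth as the graph grows.

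**Definition 3.1 (Robust accuracy).** Let $U$ have independent entries, uniform on $[-\epsilon,\epsilon]$. The worst-case and expected robust accuracies of $f$ are

$$\mathrm{Acc}^{\rm wc}_\epsilon[f]=\mathbb P\Big(f(\tilde X)=\sigma_o\text{ for all }\tilde X\text{ with }\max_{v,i}|\tilde X_{v,i}-X_{v,i}|\le\epsilon\Big),$$

$$\mathrm{Acc}^{\rm exp}_\epsilon[f]=\mathbb P\big(f(X)=f(X+U)=\sigma_o\big).$$

We write $\mathrm{Acc}^{\rm wc}_\epsilon$ and $\mathrm{Acc}^{\rm exp}_\epsilon$ for the suprema over all classifiers of all depths.

This is the row-wise budget of Abbahaddou et al. (2024, Section 5) with $p=\infty$. The Euclidean budget $p=2$ reduces to $K=1$ with strength $\|\mu\|_2$, because the components orthogonal to $\mu$ are independent noise.

**Signal energies.** Given $\sigma_o=1$, the entry $X_{v,i}$ has mean $\alpha_{v,i}=\mu_i\theta^{|v|}$. Define

$$S_T(\epsilon)^2=\sum_{v,i}(\alpha_{v,i}-\epsilon)_+^2,\qquad Q(\epsilon)^2=\mathbb E\sum_{v,i:\ \alpha_{v,i}>\epsilon}\alpha_{v,i}^2=\sum_{i,j:\ \mu_i\theta^j>\epsilon}\mu_i^2\lambda^j.$$

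Set

$$\gamma=\frac{\log\lambda}{\log(1/\theta)},\qquad a=1+\frac2\gamma=\frac{\log d}{\log\lambda}.$$

Since $\lambda=\theta^{-\gamma}$, summing a geometric series gives

$$\sum_{j\ge0:\ \mu_i\theta^j>\eta}\mu_i^2\lambda^j\asymp\mu_i^2(\mu_i/\eta)^\gamma=(\mu_i^a/\eta)^\gamma\qquad\text{whenever }\mu_i>\eta>0.\tag{1}$$

Finally, $\Phi$ denotes the standard normal distribution function.

## 4 The Optimal Robustness of Message Passing Neural Networks

### 4.1 On the Robustness of Arbitrary Classifiers

Our main result bounds the accuracy in terms of the entries whose signal exceeds the budget, however deep the classifier looks.

**Theorem 4.1.** For all $K$, $\mu$, $\epsilon>0$ and $L$, there is a randomized attack of budget $\epsilon$ under which every classifier of depth $L$ has accuracy at most

$$\mathbb E\,\Phi(S_T(\epsilon))+C\,Q(\epsilon)^3.$$

In particular, this quantity bounds $\mathrm{Acc}^{\rm wc}_\epsilon$. The attack uses the labels but does not depend on the classifier.

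The proof, given in Appendices A and B, has three steps.

First, we reveal the features gradually, and we reveal the labels some levels behind them. The unpredictable part of the features is then a Brownian motion independent of $\sigma_o$.

Second, the attacker regenerates the distant features from this same Brownian motion, pretending that every revealed label equals $+1$. The regenerated part adds no information about $\sigma_o$. It stays close to the true features for two reasons: the revealed labels are far enough away to have little influence, and near enough to stop errors from accumulating.

Third, a random tree can contain arbitrarily dense regions, where errors would still grow. We reveal these regions earlier and more slowly. A queueing argument shows that the backlog reaching the root is small, uniformly in $L$.

### 4.2 Attaining the Bound with Graph Convolutions

Consider the linear graph filter

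$$f_\epsilon(X)=\operatorname{sign}\sum_{v,i}\big(\mu_i\theta^{|v|}-\epsilon\big)_+X_{v,i},$$

with $\operatorname{sign}0=1$. It propagates coordinate $i$ only over distances below $\log(\mu_i/\epsilon)/\log(1/\theta)$.

**Theorem 4.2.** For all $K$, $\mu$ and $\epsilon>0$, both $\mathrm{Acc}^{\rm wc}_\epsilon[f_\epsilon]$ and the optimum $\mathrm{Acc}^{\rm wc}_\epsilon$ equal

$$\mathbb E\,\Phi(S_T(\epsilon))+O\big(Q(\epsilon)^3\big).\tag{2}$$

Moreover,

$$c\min\{1,Q(2\epsilon)\}\le\mathrm{Acc}^{\rm wc}_\epsilon-\tfrac12\le C\min\{1,Q(\epsilon)\}.\tag{3}$$

If no $\mu_i$ lies in $(\epsilon,2\epsilon]$, then $Q(2\epsilon)\asymp Q(\epsilon)$ by (1). In that case (3) determines the optimal advantage up to constants. As $Q\to0$, (2) determines it up to a factor $1+O(Q^2)$.

For scalar features a single propagation depth suffices. Let $\tilde A_{uv}=1/d$ if $v$ is a child of $u$, and $\tilde A_{uv}=0$ otherwise. Then $(\tilde A^jX)_o$ is the output of a linear $j$-layer GCN with unit weights, the scalar case of orthonormal weights.

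**Corollary 4.3.** If $K=1$ and $0<\epsilon<\mu/2$, then

$$\mathrm{Acc}^{\rm wc}_\epsilon-\tfrac12\asymp\min\big\{1,(\mu^a/\epsilon)^{\gamma/2}\big\}.$$

For a suitable $j\ge0$, the classifier $\operatorname{sign}(\tilde A^jX)_o$ attains this order.

The largest output change of this GCN is exactly $\epsilon$ times its sum of normalized walks of length $j$. A certificate of the kind proposed by Abbahaddou et al. (2024) thus certifies a constant fraction of the best advantage available to any classifier. Theorem 4.2 and Corollary 4.3 are proved in Appendix C.

## 5 Relating Expected Robustness to Worst-Case Robustness

Let $p_\infty>1/2$ be the limit, as $r\to\infty$, of the Bayes accuracy for $\sigma_o$ given the tree and the true labels at depth $r$.

**Theorem 5.1.** Let $T$ be the $d$-ary tree or the Poisson$(d)$ tree, and let $K=1$. As $\mu\to0$, the optimal clean accuracy tends to $p_\infty$. For any budgets $\epsilon=\epsilon(\mu)>0$:

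1. If $\epsilon/\mu^a\to0$, then $\mathrm{Acc}^{\rm wc}_\epsilon\to p_\infty$.
2. If $\epsilon/\mu^a\to\infty$, then $\mathrm{Acc}^{\rm wc}_\epsilon\to1/2$.
3. In all cases, $\mathrm{Acc}^{\rm exp}_\epsilon\to p_\infty$.

The proof is in Appendix D. Since $a>1$, a vanishing fraction of the feature strength defeats every classifier. For example, $d=8$ and $\theta=1/2$ give the critical budget $\mu^3$.

Abbahaddou et al. (2024, Lemma 3.2) pass from expected to worst-case robustness. Theorem 5.1 rules out such a passage when "expected" refers to uniform sampling, as in their estimator, and "worst-case" has the meaning of Definition 3.1.

The theorem also refines their observation that density can increase vulnerability. At fixed $\lambda$, the exponent $a$ grows with $d$, so denser graphs tolerate less. At fixed $\theta$, it decreases with $d$, so denser graphs tolerate more.

## 6 Conclusion

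On two-class Gaussian block model trees with $d\theta^2>1$, the attack budget sets the range over which features can be used. For scalar features and $\epsilon<\mu/2$, greater depth and nonlinearity improve the advantage of a linear filter by at most a constant factor. When the advantage is small, they do not improve it to leading order. We have not determined the exact accuracy when $Q$ is of order one. Our results also do not cover more than two classes, or algorithms that use the global structure of a finite graph.

# Appendix

## A On the Growth of the Tree

Let $T_u$ be the subtree rooted at $u$, and let $n_j(u)$ count its nodes $j$ levels below $u$. With empty maxima equal to zero, define

$$J_u=\sup_{j\ge0}\frac{n_j(u)}{d^j},\qquad V_u=\sum_{h\ge0}\lambda^{-h}\max_{z\in T_u,\ |z|=|u|+h}J_z.$$

**Lemma A.1.** There is a constant $M>0$ such that

$$\Gamma=\sup_A\Big\{\sum_{u\in A}V_u-M(|A|-2)\Big\}$$

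has a finite exponential moment. The supremum is over finite connected sets $A\ni o$.

Taking $A=\{o\}$ shows that $\Gamma\ge V_o+M$. Also, $V_u\ge J_u\ge1$.

*Proof.* Let $g$ be the offspring generating function. There are $C_0,y_0>0$ with $\log g(e^y)\le dy+C_0y^2$ on $[0,y_0]$. The functions $\psi_j(t)=\log\mathbb E\,e^{tn_j(o)/d^j}$ satisfy

$$\psi_0(t)=t,\qquad \psi_{j+1}(t)=\log g\big(e^{\psi_j(t/d)}\big).$$

Put $C_1=4C_0/(d(d-1))$. By induction, $\psi_j(t)\le t+C_1t^2$ for $0\le t\le\min\{1/C_1,y_0/2\}$. Doob's inequality then gives $\mathbb P(J_o>x)\le Ce^{-cx}$.

Hence $\mathbb P(\max_{|z|=h}J_z>x)\le Cd^he^{-cx}$, and this maximum has $L^q$ norm at most $C(h+q)$ for $q\ge1$. Minkowski's inequality gives $\|V_o\|_q\le Cq$. So $V_o$ has an exponential moment.

Writing $w$ for the children of $u$, we have

$$J_u\le1+d^{-1}\sum_wJ_w,\qquad V_u\le J_u+\lambda^{-1}\sum_wV_w.$$

Let $\partial A$ be the set of children of nodes of $A$ that lie outside $A$. Sum both inequalities over $u\in A$ and use $d,\lambda>1$. This gives

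$$\sum_{u\in A}V_u\le C_2\Big(|A|+\sum_{w\in\partial A}V_w\Big).\tag{4}$$

Choose $\delta>0$ with $g(1+\delta)<\infty$. Then choose $t>0$ with $\mathbb Ee^{tV_o}\le1+\delta/2$, and $M'>0$ with $e^{-tM'}g(1+\delta)\le\delta/2$. Let

$$G_n=\mathbb E\sum_A\exp\Big(t\sum_{w\in\partial A}V_w-tM'|A|\Big),$$

where $A\ni o$ ranges over connected sets of nodes of depth less than $n$. Each child of $o$ either lies in $\partial A$ or is the root of a connected part of $A$. The children's subtrees are independent, so

$$G_0=0,\qquad G_{n+1}=e^{-tM'}g\big(\mathbb Ee^{tV_o}+G_n\big).$$

Thus $G_n\le\delta/2$ for all $n$. With $M=C_2(1+M')$, inequality (4) and monotone convergence give $\mathbb E\,e^{t(\Gamma-2M)/C_2}\le\delta/2$. ∎

## B Proof of Theorem 4.1

Condition on $T$ and truncate it at depth $L$. The quantities $J,V,\Gamma,S_T$ still refer to the full tree.

If $\mu_i\le\epsilon$, the attacker subtracts $\mu_i\sigma_v$ from each $X_{v,i}$, leaving independent noise. We may therefore assume that **$\mu_i>\epsilon$ for every $i$**.

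For an entry $e=(v,i)$, write $\mu_e=\mu_i$, $\sigma_e=\sigma_v$ and $\alpha_e=\alpha_{v,i}$. We write $e\in T_z$ if $v\in T_z$.

### B.1 Schedules

For a nonnegative vector $p=(p_e)$, let

$$R_z(p)=\theta^{-2|z|}\sum_{e\in T_z}p_e\alpha_e^2,\qquad P_z(p)=\max_\pi\sum_{z'\in\pi}R_{z'}(p),$$

where $\pi$ ranges over downward paths starting at $z$.

A *schedule* consists of nonnegative vectors $p^0,\dots,p^L$ with $\sum_\ell p_e^\ell=1$ for every $e$, such that

$$\ell\ge1\text{ and }p_e^\ell>0\quad\Longrightarrow\quad4\alpha_e\theta^{-\ell}\le\epsilon.\tag{5}$$

Here $p^\ell_e$ is the fraction of entry $e$ revealed in stage $\ell$. Since $\mu_e>\epsilon$, the inequality in (5) forces $\ell<|v|$. The *load* of stage $\ell$ is

$$\chi_\ell=\max_{|z|=\ell+1}P_z(p^\ell).$$

Put $\chi_*=(1-\theta)/2$.

**Proposition B.1.** Suppose that some schedule has $\chi_\ell\le\chi_*$ for all $\ell$. Then there is an attack of budget $\epsilon$ under which every classifier has accuracy at most

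$$\Phi\big(S_T(\epsilon)+4\chi_0\sqrt H\big),\qquad\text{where }H=\sum_{e:\ \alpha_e>\epsilon/4}\alpha_e^2.$$

We prove this in B.2–B.4 and construct a schedule in B.5.

### B.2 Revealing the Features in Continuous Time

Lay out consecutive half-open time intervals of lengths $p_e^\ell$, in nondecreasing order of $\ell$. Let $e(t)$ and $\ell(t)$ be the entry and the stage at time $t$. Set

$$\rho_t=\alpha_{e(t)}\theta^{-\ell(t)}.$$

For a continuous path $y$, let $x_e(t;y)$ be its total increment over the times up to $t$ that belong to $e$.

Let $B$ be a Brownian motion independent of the labels, and put

$$Y_t=\int_0^t\mu_{e(r)}\sigma_{e(r)}\,dr+B_t.$$

Each entry receives total time one, so we may take $X_e$ to be the final value of $x_e(\cdot\,;Y)$. An attacker can sample $Y$ conditionally on $(\sigma,X)$. We will construct a path $\tilde Y$ and let $\tilde X_e$ be the final value of $x_e(\cdot\,;\tilde Y)$.

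Because $\sigma_e^2=1$, the posterior of the labels given $Y$ up to time $t$ is $\nu_{x(t;Y)}$, where

$$\nu_x(\sigma)\propto\mathbb P(\sigma)\exp\Big(\sum_e\mu_ex_e\sigma_e\Big).$$

Suppose $e(t)=(v,i)$, and let $u(t)$ be the ancestor of $v$ at depth $\ell(t)$. In stage 0 this is $o$. For $s=\pm1$, define

$$m_t^s(y)=\mu_i\,\mathbb E_{\nu_{x(t;y)}}\big[\sigma_v\mid\sigma_{u(t)}=s\big].$$

These functionals are bounded, depend only on the path up to time $t$, and are Lipschitz in the supremum norm. Picard iteration therefore gives a unique, non-anticipating solution to each integral equation below.

Let $\mathcal F_t$ be generated by $Y$ up to time $t$ and by all labels of depth at most $\ell(t)$. This is a filtration, and $\sigma_o$ is $\mathcal F_0$-measurable. The Markov property of $\nu_x$ gives

$$\mathbb E\big[\mu_{e(t)}\sigma_{e(t)}\mid\mathcal F_t\big]=m_t^{\sigma_{u(t)}}(Y).$$

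Future increments of $B$ are independent of $\mathcal F_t$. By the tower property,

$$W_t=Y_t-\int_0^tm_r^{\sigma_{u(r)}}(Y)\,dr\tag{6}$$

is therefore a continuous $\mathcal F_t$-martingale with quadratic variation $t$. By Lévy's characterization, it is an $\mathcal F_t$-Brownian motion.

**Lemma B.2.** Let $\ell=\ell(t)$.

**(a)** For every path $y$, we have $|m_t^+(y)-m_t^-(y)|\le2\rho_t$.

**(b)** Suppose $y-\tilde y$ is absolutely continuous, with derivative at most $D\rho_r$ in absolute value at almost every time $r\le t$. Then

$$|m_t^s(y)-m_t^s(\tilde y)|\le D\rho_t\sum_{k=0}^{\ell}\theta^{\ell-k}\chi_k.$$

*Proof.* The law $\nu_x$ is an Ising model on a tree with external fields and coupling $\beta=\operatorname{artanh}\theta$. Along any path, its labels form a Markov chain. Given one label $s$, the next has mean $\tanh(h+\beta s)$ for some effective field $h$. As an affine function of $s\in\{\pm1\}$, this has slope

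$$\frac{\sinh2\beta}{\cosh2h+\cosh2\beta}\in[0,\theta].$$

Slopes multiply along the path. So $\mathbb E[\sigma_v\mid\sigma_w]$ has slope in $[0,\theta^{\operatorname{dist}(v,w)}]$, and $\operatorname{Cov}(\sigma_v,\sigma_w)$ lies in the same interval. Taking $w=u(t)$ proves (a).

For (b), let $e=e(t)$ sit at node $v$, let $e'$ be an entry at node $w$, and let $z$ be the last common ancestor of $v$ and $w$. Then

$$\frac{\partial m_t^s}{\partial x_{e'}}=\mu_e\mu_{e'}\operatorname{Cov}\big(\sigma_v,\sigma_w\mid\sigma_{u(t)}=s\big).$$

Conditioning on $\sigma_{u(t)}$ leaves independent Ising models on the components of $T\setminus\{u(t)\}$. The derivative thus vanishes if $|z|\le\ell$. Otherwise its absolute value is at most

$$\mu_e\mu_{e'}\theta^{\operatorname{dist}(v,w)}=\alpha_e\alpha_{e'}\theta^{-2|z|}.$$

The hypothesis gives $|x_{e'}(t;y-\tilde y)|\le D\sum_{k\le\ell}p_{e'}^k\alpha_{e'}\theta^{-k}$. Grouping the entries $e'$ by $z$, we obtain

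$$|m_t^s(y)-m_t^s(\tilde y)|\le D\alpha_e\sum_{k\le\ell}\theta^{-k}\sum_{z:\ v\in T_z,\ |z|>\ell}R_z(p^k).$$

The inner sum runs over part of a downward path starting at depth $k+1$, so it is at most $\chi_k$. Substituting $\alpha_e=\rho_t\theta^\ell$ proves (b). ∎

### B.3 The Attack

**Stage 0.** Let this stage end at time $t_0$. During it, $\rho_t=\alpha_{e(t)}$. Let $\operatorname{clip}_t$ truncate a number to absolute value at most $\min\{\epsilon,4\rho_t\}$. For a path $y$, define the path $\kappa=\kappa[y]$ by

$$\kappa_t=\int_0^t\operatorname{clip}_r(\delta_r)\,dr,\qquad\delta_t=\tfrac12\big(m_t^+(y+\kappa)-m_t^-(y-\kappa)\big).\tag{7}$$

Also define

$$b_t(y)=\tfrac12\big(m_t^+(y+\kappa)+m_t^-(y-\kappa)\big),\qquad h_t(y)=\delta_t-\operatorname{clip}_t(\delta_t).$$

Both are bounded, non-anticipating functionals of $y$ alone.

The attacker solves (7) with $y$ replaced by $Y-\sigma_o\kappa$, and sets $\tilde Y=Y-\sigma_o\kappa$. By uniqueness, $\kappa=\kappa[\tilde Y]$. Since $m_t^{\sigma_o}(Y)=b_t(\tilde Y)+\sigma_o\delta_t$, equation (6) gives

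$$d\tilde Y_t=\big(b_t(\tilde Y)+\sigma_oh_t(\tilde Y)\big)\,dt+dW_t,\qquad t\le t_0.\tag{8}$$

Apply Lemma B.2(b) with $D=4$ to compare $y\pm\kappa$ with $y$, and then apply part (a). For every $y$, this gives

$$|\delta_t|\le(1+4\chi_0)\rho_t\le3\rho_t.$$

Hence $|h_t|\le((1+4\chi_0)\alpha_{e(t)}-\epsilon)_+$, which vanishes unless $\alpha_{e(t)}>\epsilon/4$. Each entry receives time at most one, so the triangle inequality gives

$$\Big(\int_0^{t_0}h_t^2\,dt\Big)^{1/2}\le S':=S_T(\epsilon)+4\chi_0\sqrt H.\tag{9}$$

**Later stages.** For $t\ge t_0$, the attacker continues $\tilde Y$ by solving

$$d\tilde Y_t=m_t^+(\tilde Y)\,dt+dW_t.\tag{10}$$

**The budget.** The path $Y-\tilde Y$ is absolutely continuous. Let $D$ be the essential supremum of $|(Y-\tilde Y)'_t|/\rho_t$ over all times. It is finite, because the drifts are bounded and $\rho_t$ takes finitely many positive values.

In stage 0 this ratio is at most 4. In later stages, (6), (10) and Lemma B.2 bound it by

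$$2+\frac{D\chi_*}{1-\theta}=2+\frac D2.$$

Thus $D\le\max\{4,2+D/2\}$, which gives $D\le4$.

It follows that $|(Y-\tilde Y)'_t|\le\epsilon$ almost everywhere: by clipping in stage 0, and by (5) afterwards. Each entry receives total time one, so $|X_e-\tilde X_e|\le\epsilon$ for all $e$.

### B.4 The Remaining Information

By (10), the whole path $\tilde Y$ is a function of its restriction to $[0,t_0]$ and of the increments of $W$ after $t_0$. These increments are independent of $\mathcal F_{t_0}$, and hence of the pair formed by $\sigma_o$ and that restriction. It therefore suffices to bound the accuracy of a test that observes (8).

Let $\mathbb Q_\pm$ be the law of (8) given $\sigma_o=\pm1$. The drifts are bounded functionals of the observed path. By Girsanov's theorem, under $\mathbb Q_+$,

$$\Lambda:=\frac{d\mathbb Q_-}{d\mathbb Q_+}=\exp\Big(-2\int_0^{t_0}h_t\,dW_t-2I\Big),\qquad I=\int_0^{t_0}h_t^2\,dt.$$

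By (9), $I\le S'^2$. Take an independent standard Gaussian $G$ and put

$$G'=\int_0^{t_0}h_t\,dW_t+\sqrt{S'^2-I}\;G.$$

The exponential martingale identity gives $\mathbb Ee^{sG'}=e^{s^2S'^2/2}$ for all real $s$. So $G'\sim\mathcal N(0,S'^2)$.

The variable $\Lambda'=\exp(-2G'-2S'^2)$ has conditional mean $\Lambda$ given the path. Its law is that of the likelihood ratio between $\mathcal N(-S',1)$ and $\mathcal N(S',1)$. Jensen's inequality gives

$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)=\mathbb E(1-\Lambda)_+\le\mathbb E(1-\Lambda')_+=2\Phi(S')-1.$$

The best accuracy is $(1+\mathrm{TV})/2\le\Phi(S')$. This proves Proposition B.1. ∎

### B.5 Constructing the Schedule

Define

$$N_z(p)=P_z(p)+\frac{\theta^2}{1-\theta^2}R_z(p).$$

This functional is subadditive and positively homogeneous, and $P_z\le N_z\le P_z/(1-\theta^2)$.

Suppose $p$ vanishes on the entries of $z$ itself, and let $w$ range over the children of $z$. Then $R_z=\theta^2\sum_wR_w$ and $P_z=R_z+\max_wP_w$. Consequently,

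$$N_z(p)\le\sum_wN_w(p).\tag{11}$$

Let $k_i=\max\{j\ge0:\mu_i\theta^j>\epsilon/4\}$. Put the entries of the root in stage 0. Assign every other entry $(v,i)$ to the ancestor of $v$ at depth $\max\{1,|v|-k_i\}$, which may be $v$ itself.

Now process the nodes $z\ne o$ from the bottom up. Let $q_z$ be the indicator vector of the entries assigned to $z$, plus the vectors passed up by its children.

- If $|z|\ge2$, put the fraction $\min\{1,\chi_*/N_z(q_z)\}$ of $q_z$ in stage $|z|-1$. Pass the rest to the parent.
- If $|z|=1$, put all of $q_z$ in stage 0.

An entry $(v,i)$ appears in a stage $\ell\ge1$ only if $\ell\le|v|-k_i-1$. In that case $\alpha_{v,i}\theta^{-\ell}\le\mu_i\theta^{k_i+1}\le\epsilon/4$, so (5) holds. By construction,

$$\chi_\ell\le\chi_*\quad(\ell\ge1),\qquad\chi_0\le\max_{|z|=1}N_z(q_z).$$

It remains to bound $\chi_0$. Put

$$Q_1^2=\sum_i\sum_{j=0}^{k_i}\mu_i^2\lambda^j,\qquad\tau=\frac{Q_1^2}{1-\theta^2}.$$

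Since all $\mu_i>\epsilon$, estimate (1) gives $\tau\le CQ(\epsilon)^2$.

An entry $(v,i)$ assigned to $z$ lies at most $k_i$ levels below $z$. If $z'$ is $h$ levels below $z$, the indicator vector of these entries therefore has

$$R_{z'}\le\sum_i\sum_{j=0}^{k_i-h}\mu_i^2\theta^{2j}n_j(z')\le\lambda^{-h}J_{z'}Q_1^2.$$

Its $N_z$-value is thus at most $\tau V_z$. The vector passed up by a child $w$ has $N_w$-value $(N_w(q_w)-\chi_*)_+$. By (11),

$$N_z(q_z)\le\tau V_z+\sum_w\big(N_w(q_w)-\chi_*\big)_+.$$

Suppose first that $\tau\Gamma\le\chi_*$. Then $\chi_*\ge\tau M$, and induction from the bottom gives

$$N_z(q_z)\le\tau\max_A\Big\{\sum_{u\in A}V_u-M(|A|-1)\Big\},$$

where $A$ ranges over connected subsets of the truncated $T_z$ that contain $z$. For $|z|=1$, adding $o$ to $A$ shows that $\chi_0\le\tau\Gamma\le\chi_*$. Also, $H\le J_oQ_1^2\le\tau\Gamma$. Proposition B.1 now bounds the accuracy by

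$$\Phi\big(S_T(\epsilon)+4(\tau\Gamma)^{3/2}\big).$$

If instead $\tau\Gamma>\chi_*$, the accuracy is at most $1\le(\tau\Gamma/\chi_*)^{3/2}$ without any further attack.

In both cases, the accuracy given $T$ is at most

$$\Phi(S_T(\epsilon))+C\,\Gamma^{3/2}Q(\epsilon)^3.$$

Taking expectations and using Lemma A.1 proves Theorem 4.1. ∎

## C Proof of Theorem 4.2 and Corollary 4.3

The *block* $(j,i)$ is the set of entries $(v,i)$ with $|v|=j$. Its *energy* is $\mu_i^2\lambda^j$. For a finite set $\mathcal B$ of blocks, let $Q_{\mathcal B}^2$ be the total energy.

**Lemma C.1.** Suppose every block in $\mathcal B$ has $\mu_i\theta^j>\epsilon$. Let $\omega\ge0$ be a Euclidean unit vector supported on these blocks, possibly depending on $T$. Put $s_\omega=\sum_e\omega_e(\alpha_e-\epsilon)$. Given $T$, the worst-case accuracy of $\operatorname{sign}\langle\omega,X\rangle$ is within $CV_o^{3/2}Q_{\mathcal B}^3$ of both $\Phi(s_\omega)$ and $\frac12+s_\omega/\sqrt{2\pi}$.

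*Proof.* By symmetry, condition on $\sigma_o=1$. Up to a null event, the classifier is robustly correct exactly when $\langle\omega,X\rangle>\epsilon\|\omega\|_1$. This has probability $\mathbb E\,\Phi(s_\omega+\xi)$, where

$$\xi=\sum_e\omega_e(\mu_e\sigma_e-\alpha_e)=\sum_{u\ne o}c_u\big(\sigma_u-\theta\sigma_{\mathrm{parent}(u)}\big),\qquad c_u=\theta^{-|u|}\sum_{e\in T_u}\omega_e\alpha_e.$$

By Cauchy–Schwarz and $n_j(u)\le J_ud^j$,

$$c_u^2\le\lambda^{-|u|}J_u\,Q_{\mathcal B}^2\sum_{e\in T_u}\omega_e^2.$$

Subtrees rooted at the same depth are disjoint, so $\sum_uc_u^2\le V_oQ_{\mathcal B}^2$. The same estimate at the root gives $0\le s_\omega\le V_o^{1/2}Q_{\mathcal B}$.

In breadth-first order, the summands of $\xi$ are martingale differences bounded by $2c_u$. Thus $\mathbb E\xi=0$, and Azuma's inequality gives $\mathbb E|\xi|^3\le CV_o^{3/2}Q_{\mathcal B}^3$. The lemma follows from $|\Phi(x)-\frac12-x/\sqrt{2\pi}|\le|x|^3$. ∎

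If the blocks contain no entries of $T$, we use $\omega=0$. The accuracy is then $1/2$, and the conclusion still holds.

**Proof of (2).** Take all blocks with $\mu_i\theta^j>\epsilon$, and take $\omega_e\propto(\alpha_e-\epsilon)_+$. Then $s_\omega=S_T(\epsilon)$ and $Q_{\mathcal B}=Q(\epsilon)$. Averaging Lemma C.1 over $T$ proves (2) for $f_\epsilon$. Theorem 4.1 then gives it for the optimum.

**Proof of (3).** The upper bound follows from (2) and $\mathbb ES_T(\epsilon)\le Q(\epsilon)$.

For the lower bound, use only blocks with $\mu_i\theta^j>2\epsilon$, and take $\omega_e\propto\alpha_e$ on them. Let $E$ be the sum of $\alpha_e^2$ over their entries. Then $s_\omega\ge\sqrt E/2$, $\mathbb EE=Q_{\mathcal B}^2$ and $E\le J_oQ_{\mathcal B}^2$. Hölder's inequality,

$$\mathbb EE\le(\mathbb E\sqrt E)^{2/3}(\mathbb EE^2)^{1/3},$$

gives $\mathbb E\sqrt E\ge cQ_{\mathcal B}$. By Lemma C.1, there is a constant $q_0>0$ such that

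$$Q_{\mathcal B}^2\le(1+\lambda)q_0^2\quad\Longrightarrow\quad\mathrm{Acc}^{\rm wc}_\epsilon\big[\operatorname{sign}\langle\omega,\cdot\rangle\big]\ge\tfrac12+cQ_{\mathcal B}.\tag{12}$$

If some $\mu_i>\max\{2\epsilon,q_0\}$, then $\operatorname{sign}X_{o,i}$ already has worst-case accuracy at least $\Phi(q_0/2)$.

Otherwise, add blocks with $\mu_i\theta^j>2\epsilon$ in order of increasing $j$, until the energy exceeds $q_0^2$ or no block remains. Each new block has energy at most $q_0^2$, or $\lambda$ times the energy of an earlier block. Hence

$$\min\{q_0^2,Q(2\epsilon)^2\}\le Q_{\mathcal B}^2\le(1+\lambda)q_0^2,$$

and (12) completes the proof. ∎

**Proof of Corollary 4.3.** The order of the advantage follows from (1) and (3).

If $\mu>q_0$, take $j=0$. Otherwise, take the largest $j$ with $\mu\theta^j>2\epsilon$ and $\mu^2\lambda^j\le q_0^2$. By maximality, $\mu^2\lambda^j\ge c\min\{1,Q(2\epsilon)^2\}$. For the single block $(j,1)$, the classifier in (12) is $\operatorname{sign}(\tilde A^jX)_o$. ∎

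## D Proof of Theorem 5.1

Let $p_r(b)$ be the Bayes accuracy for $\sigma_o$ given the tree to depth $r$ and its depth-$r$ labels, each flipped independently with probability $(1-b)/2$. It is nondecreasing in $b\in[0,1]$, and $p_r(1)\to p_\infty$. We use one published result.

**Theorem (Yu & Polyanskiy, 2024).** On the $d$-ary or Poisson$(d)$ tree with $d\theta^2>1$, we have $p_r(b)\to p_\infty$ for every fixed $b\in(0,1]$.

**Upper bounds.** Give the classifier the true labels at depth $r$. All features at depth $r$ or more then become irrelevant. If $n$ nodes have smaller depth, their features are within total variation $\mu\sqrt n$ of pure noise, conditionally on the labels. The clean accuracy is therefore at most $p_r(1)+\mu\,\mathbb E\sqrt n$.

Letting $\mu\to0$ and then $r\to\infty$ shows that the clean, expected and worst-case optima all have upper limit at most $p_\infty$.

By (1), $Q(\epsilon)^2\le C(\mu^a/\epsilon)^\gamma$. Part 2 now follows from (3).

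**Lower bounds.** Fix $r$, and take $k$ with $\mu^2\lambda^k\ge1$. For each node $u$ at depth $r$, put

$$F_u=\frac1{\mu(d\theta)^k}\sum_{v\in T_u,\ |v|=r+k}X_v.$$

Then $\mathbb E[\sigma_uF_u]=1$. The Gaussian part of $F_u$ has second moment $1/(\mu^2\lambda^k)\le1$.

Let $m_k$ be the second moment of the label part. Both offspring laws have second factorial moment at most $d^2$. Splitting over the children of $u$ gives $m_k\le1+m_{k-1}/\lambda$, with $m_0=1$. Therefore

$$\mathbb EF_u^2\le t:=1+\frac\lambda{\lambda-1}.$$

Let the $\zeta_u$ be independent and uniform on $[-t,t]$, and set $\hat\sigma_u=\operatorname{sign}(F_u+\zeta_u)$. Given $F_u$, the mean of $t\hat\sigma_u$ is $F_u$ truncated to $[-t,t]$. Since $(|x|-t)_+\le x^2/(4t)$,

$$\mathbb E[\sigma_u\hat\sigma_u]\ge\frac1t\Big(1-\frac{\mathbb EF_u^2}{4t}\Big)\ge b_0:=\frac3{4t}.$$

Given the tree and the labels to depth $r$, the $\hat\sigma_u$ are independent symmetric noisy copies of the $\sigma_u$. The Bayes rule applied to them has clean accuracy at least $p_r(b_0)$.

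Suppose a perturbation moves $F_u$ by at most $\Delta_u$, where $\Delta_u$ is independent of $\zeta_u$. Then it can change $\hat\sigma_u$ with probability at most $\mathbb E\Delta_u/t\le\mathbb E\Delta_u$. The expected number of nodes at depth $r$ is $d^r$.

*Worst-case perturbations.* For $\mu<1$, choose the least admissible $k$, so that $\mu\theta^k\ge\theta\mu^a$. We may take $\Delta_u=\epsilon\,n_k(u)/(\mu(d\theta)^k)$, which has mean $\epsilon/(\mu\theta^k)$. A union bound gives

$$\mathrm{Acc}^{\rm wc}_\epsilon\ge p_r(b_0)-\frac{d^r\epsilon}{\theta\mu^a}.$$

Letting $\mu\to0$ and then $r\to\infty$ proves part 1 and the claim about clean accuracy.

*Random perturbations.* The entries of $U$ are independent and centered, so $\mathbb E\Delta_u\le\epsilon/(\mu\lambda^{k/2})$. Letting $k\to\infty$ and then $r\to\infty$ gives $\mathrm{Acc}^{\rm exp}_\epsilon\ge p_\infty$ for all $\mu,\epsilon>0$. Together with the upper bound, this proves part 3. ∎
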